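# The Power of Cascades of Regular LISP Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cascade is a sequence of regular LISP programs, each applied to the output of the one before, whose result is defined on every input. It is shown to be decidable whether a function, given as a total deterministic top-down tree transducer with regular look-ahead, can be computed by a cascade. For finite-state predicates the answer is quantitative. On inputs of height h, the worst-case number of nodes that must be visited from the root is either Θ(h^k) for an integer k or exponential in h. Cascades decide exactly the predicates of the first kind, and the least number of stages lies between k and 2k + 2. The factor two cannot be improved.

## I. INTRODUCTION

A user of Biermann's synthesizer [1] whose task is beyond any one regular LISP program can divide it into stages and synthesize each separately. Suppose the task is to check that the input is a list of lists of atoms. A single program fails, because once it has entered one element it cannot return to try the next. Two programs succeed: the first replaces every element by a verdict, and the second scans the verdicts. One might hope that enough stages would handle any finite-state task. Yet no number of stages can tell whether the input has an even number of atoms.

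Biermann closes his paper with the prospect of generating a hierarchy of programs in sequence. He also asks that the range of a synthesizer be known exactly. Together these remarks raise three questions about such *cascades*:

1) which computations they can perform,
2) how much of the input those computations must examine,
3) how many stages are needed.

Only cascades whose result is defined on every input are considered.

As to 1), every cascade computes a finite-state top-down transduction. Such a transduction is computed by a cascade exactly when each fixed position of its output, in each fixed context, can be found by visiting a number of input nodes polynomial in the height. This condition is decidable (Theorem 4).

As to 2), each finite-state predicate has a *rank*, computable in polynomial time from a deterministic automaton. A predicate of finite rank k needs Θ(h^k) visits, and one of infinite rank needs 2^{Θ(h)} (Theorem 2). The lower bounds apply to every deterministic algorithm that reaches its data by CAR and CDR.

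As to 3), a predicate of finite rank k needs between k and 2k + 2 stages (Theorem 3). For each k ≥ 1, some predicate of rank k needs exactly k stages and another needs at least 2k − 1.

Composition of transducers with regular look-ahead was studied by Engelfriet [2], whose product construction is used below. Fülöp and Vágvölgyi [3] and Slutzki and Vágvölgyi [4] obtained proper hierarchies by iterating a look-ahead that checks all branches at once. Engelfriet, Maneth, and Seidl [5] showed how to decide whether look-ahead can be removed when a "difference bound" is supplied. Section VI borrows that notion, but keeps part of the look-ahead and needs no bound as input.

The closest work is algebraic. The obstruction met here is a form of the 1-snag of Hobby and McKenzie [6], whose absence characterizes the strongly solvable algebras. VanderWerf [7] decomposed finite algebras into wreath products, and Bojańczyk and Michalewski [8] related such constructions to transducers and nested tree languages. That snag-free algebras admit some decomposition into simple layers belongs to this tradition and is not claimed as new. Steps 1 and 2 of Lemma 4 adapt ideas of Kearnes and Kiss [9] on twin polynomials and essential arity. Reading an exponent from a chain of patterns follows Weber and Seidl [10], and query complexity for regular string languages is classified in [11]. The contributions here are the exact exponent for trees, the bounds on stages, and the decision procedure for functions.

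## II. AN OUTLINE OF THE METHOD

An S-expression is an atom or a pair (X · Y). Its nodes have *addresses* in {A, D}*, read from the root, and its *template* is its shape with the atoms forgotten. A component of a semiregular program [1] uses a chain of ATOM predicates, all on one path, to select one of the transitions

NIL, X, (F (CAR X)), (F (CDR X)), (CONS (F X) (F′ X)).

Expanding consecutive CONS transitions gives a *CONS tree*. The program is *regular* if two conditions hold in every execution.

1) Each CONS tree is finite and has an identity leaf, or both a CAR and a CDR leaf, or only NIL leaves.
2) No CAR or CDR transition leads directly to NIL or to a CONS tree with only NIL leaves.

A *cascade of n stages* is a composition of n regular programs that is defined on all S-expressions. The individual stages may be partial. A cascade *decides* a predicate if its output is an atom exactly when the predicate holds. The opening example is decided by M followed by G:

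```
(G X)  = (COND ((ATOM X) X) ((ATOM (CAR X)) (G (CDR X))) (T X))
(M X)  = (COND ((ATOM X) X) (T (CONS (M1 X) (M2 X))))
(M1 X) = (G (CAR X))
(M2 X) = (M (CDR X))
```

Here the second stage walks down one path, consulting at each step the result of another walk. Section III shows that all cascades amount to nested walks. Section IV defines rank and proves the lower bounds, and Section V proves the upper bounds. Section VI passes from predicates to functions. Examples and a discussion follow.

## III. THE REDUCTION OF CASCADES TO WALKS

A *test* is a function of the template with finitely many values. An *automaton* is a test whose value on (X · Y) is determined by its values on X and Y. A test is *finite-state* if some automaton determines it.

An algorithm for a test begins by visiting the root and may then visit any child of a visited node. A visit reveals whether the node is an atom. The *cost* of the test is the least worst-case number of visits on inputs of height at most h.

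A *walk over a test λ* is a finite-state device that starts at the root. At a subexpression Y, its state, (ATOM Y), and λ(Y) determine whether it halts with an answer or moves to the CAR or the CDR in a new state. It always halts at an atom.

A test has *level 0* if it is determined by the template down to some fixed depth. It has *level j + 1* if it is determined by finitely many walks over a test of level j. A test of one level has all higher levels, and finitely many tests of level j can be combined into one.

**Lemma 1:** Let τ have level j. Then τ(CAR Y) and τ(CDR Y), with a default value at atoms, have level j. Also, τ has cost O(h^j) and is determined by an automaton of level j.

*Proof:* All three claims are clear at level 0. For higher levels, the first follows by prefixing one move to each walk. The second follows by induction, since a walk consults its test at most h + 1 times. For the third, take the walks to be over an automaton λ of level j − 1. Record λ(Y) together with the answer of each walk on Y from each of its states. This record is an automaton of level j. ∎

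A *λ-program* has the same five transitions as a semiregular program, but selects among them by (ATOM Y) and λ(Y). It uses the identity only at atoms, and all its components must be total. A function is *finite-state* if it is computed by a λ-program with λ finite-state. These are the total deterministic top-down tree transducers with regular look-ahead, with atoms treated as data that can be copied but not compared.

**Theorem 1:**

a) A cascade of n stages is equivalent to a λ-program with λ of level n − 1. The predicate it decides has level n.

b) If λ has level j, every λ-program is equivalent to a cascade of j + 3 stages. Every predicate of level j is decided by a cascade of j + 2 stages.

*Proof:* a) Each stage agrees, wherever it is defined, with a program over a test of level 0. To obtain that program, replace the identity on pairs by recursive copying. Then select NIL whenever the CONS tree of a component would be infinite or would meet an undefined operation. This circumstance depends only on a bounded top portion of the argument.

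Let G be a program over a level 0 test λ, with components G_1, …, G_m. Let H be a program or walk over a test τ. Simulate H on (G_i Y) by keeping both the state of H and the index i.

- If G_i selects CAR or CDR, make that move and update i.
- Otherwise it is known whether (G_i Y) is an atom, so τ(G_i Y) determines the transition of H. An output or answer of H is reproduced. A move of H is resolved by passing to the corresponding argument of the CONS of G_i and repeating. The repetition ends because CONS trees are finite.

Thus H∘G is a program or walk over (λ, τ∘G_1, …, τ∘G_m).

A level 0 test is determined by walks over a constant test, so its composition with G_i has level 1. By induction, composition with G_i takes level j to level j + 1. Composing the stages from the last to the first now gives a program over a test of level n − 1. One walk over that test finds whether the output is an atom.

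b) A *code* for the integer i is an expression (z · (z · ⋯ (z · z))) with i pairs, where z is any atom. Let τ = (τ_1, …, τ_m) be a list of tests with nonnegative integer values. A *τ-annotation* of X is

(c_1 · (c_2 · ⋯ (c_m · B))),

where c_i is a code for τ_i(X). The *body* B is X if X is an atom, and otherwise is the pair of annotations of its two halves. For the empty list of tests, X is its own annotation.

The chain (ATOM (CAR X)), (ATOM (CDAR X)), (ATOM (CDDAR X)), … reads c_1. A CDR transition then moves on, keeping the value in the name of the component. After m such steps a program stands at the body and knows τ.

One stage can therefore turn a τ-annotation into an annotation by any finite list of walks over τ. At a body it outputs (W_1 · ⋯ (W_s · B′)). Here B′ is the body if that is an atom, and otherwise is the CONS of recursive calls on its CAR and CDR. The call W_i simulates the ith walk, takes CARs until it reaches an atom, and builds the code of the answer from that atom. Every CONS tree is finite and has either an identity leaf or both a CAR and a CDR leaf. Since NIL is never used, the stage is regular.

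After j + 1 such stages the annotation determines any prescribed test of level j. For a predicate, one more stage reads the codes at the root and either descends to an atom or returns (X · X).

For a λ-program, stage j + 2 simulates the program with padded output. At a body B it writes (NIL · B) for NIL, (B · B) for the identity, and (U · (V · B)) for a CONS of padded results U and V. On combinations of codes and atomicity that occur in no annotation it returns B. Every CONS tree is finite and has an identity leaf, and no move leads directly to NIL. So this stage is regular. A last regular stage removes the padding:

```
(F1 X) = (COND ((ATOM X) X)
               ((ATOM (CAR X)) (F1 (CAR X)))
               (T (CONS (F2 X) (F3 X))))
(F2 X) = (F1 (CAR X))
(F3 X) = (F2 (CDR X))
```

∎

## IV. THE RANK OF AN AUTOMATON

Let val be an automaton and Q the set of values it attains. A *context* is an S-expression with one hole □, and it induces a map on Q. An expression t(x, y) with two holes induces a binary operation. Each finite-state test has a *minimal* automaton, in which any two values are separated by the test in some context.

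A *couple* is a two-element subset of Q. It is *persistent* if some context other than □ fixes both its elements. A couple *drives* another if they can be written {c, d} and {a, b}, respectively, so that some t with two holes satisfies

t(a, c) = a,  t(b, c) = b,  t(a, d) = b.  (1)

A *snag* is a couple that drives itself.

A driven couple is persistent, and it is the image of the driving couple under t(a, □). Driving is transitive: if a context g maps another couple onto {c, d}, use t(x, g(y)). For a snag we may assume

t(a, a) = a,  t(b, a) = t(a, b) = b.  (2)

Indeed, if (1) holds instead with c = b and d = a, then t(x, t(a, y)) satisfies (2).

Let R_1 be the set of persistent couples, and R_{j+1} the set of couples driven by members of R_j. Then R_1 ⊇ R_2 ⊇ ⋯. The *rank* of the automaton is the number of indices j for which R_j is nonempty. The rank of a finite-state test is that of its minimal automaton.

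A snag belongs to every R_j. Conversely, a long chain of couples repeats, so for large j every member of R_j is driven by a snag. Hence the rank is infinite exactly when there is a snag.

**Lemma 2:** If {a, b} ∈ R_j, then distinguishing inputs of value a from inputs of value b takes Ω(h^j) visits. If {a, b} is a snag, it takes 2^{Ω(h)} visits.

*Proof:* Write D_{ab}(h) for the number of visits needed, and take h large enough that all values occur. If e ≠ □ fixes a and b, then the hole of e^n has depth at least n. Filling it with fixed expressions of values a and b gives D_{ab}(h) = Ω(h).

Now assume (1). We claim that for a constant κ and all n ≥ 1,

D_{ab}(h + κn) ≥ n D_{cd}(h).  (3)

Fix X_0 of value a. Put X_i = t(X_{i−1}, Y_i), where Y_i has height at most h and value c or d. Then X_n has value a if every Y_i has value c, and value b if exactly one has value d.

Within each Y_i, an adversary can answer D_{cd}(h) − 1 visits while leaving both values possible. After that, let it answer according to some consistent expression of value c. If fewer than nD_{cd}(h) visits are made in all, some Y_i is still undetermined and all the others can have value c. Both a and b remain possible, which proves (3).

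Taking n = h gives the first claim by induction. Taking n = 2 repeatedly gives the second. ∎

## V. ON THE COST OF FINITE-STATE TESTS

A *congruence* is an equivalence on Q preserved by all contexts. Let θ_j be the least congruence that identifies the two elements of each couple in R_j. It is the equivalence generated by the images of those couples under contexts. We compute val modulo θ_1, θ_2, … in turn.

**Lemma 3:** The value modulo θ_1 has level 0.

*Proof:* Replace one subexpression at depth |Q|². Along the path to it, the ordered pair of old and new values repeats. Those two values are equal or form a persistent couple, so the values at the root are θ_1-equivalent. Any two templates that agree above that depth are connected by such replacements. ∎

**Lemma 4:** If the value modulo θ_j has level ℓ and cost O(h^r), then the value modulo θ_{j+1} has level ℓ + 2 and cost O(h^{r+1}).

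*Proof:* Put Q′ = Q/θ_{j+1}, and call the θ_j-classes in Q′ *blocks*. The *sides* of a context are the subexpressions hanging off the path from its root to its hole. The *word* of the context has one letter for each step of this path, giving the direction taken and the block of the side. Let [u] be the set of maps on Q′ induced by contexts with word u. Then [uv] = [u][v], so these sets form a finite monoid.

*Step 1: If e, g ∈ [u] and ee = e, then ege = e.*

Choose contexts with word u representing e and g. Their sides can be changed one at a time, by one generating step of θ_j at a time. This gives a chain in which consecutive contexts act on Q as t(□, c) and t(□, d), for some t and some {c, d} ∈ R_j. The claim holds for g = e. It is therefore enough to pass from g = t(□, c) to g′ = t(□, d).

Choose n ≥ 1 so that z = (ege)^n is idempotent on Q, and set

t′(x, y) = (ege)^{2n−1} e(t(e(x), y)).

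Then t′(□, c) = z, and z fixes every value of t′. For x ∈ Q put a = z(x) and b = t′(a, d). Equations (1) hold for t′, so a = b or {a, b} ∈ R_{j+1}. In Q′ we thus have e(x) = a = b = eg′e(x).

*Step 2: Only boundedly many sides of a context matter.*

Suppose M = [u] satisfies MM = M. We claim that

for s, g, s′ ∈ M, the product sgs′ does not depend on g.  (4)

Each element of the finite semigroup M is an arbitrarily long product, and so has an idempotent factor. Write s = s_1 e s_2 and s′ = s′_1 e′ s′_2 with e and e′ idempotent. For any z ∈ M, Step 1 gives

eze′ = ez(e′ee′) = (eze′e)e′ = ee′.

Hence sgs′ = s_1 ee′ s′_2, which proves (4).

Call the position of the letter γ in a word uγv *essential* if sgs′ ≠ sg′s′ for some s ∈ [u], g, g′ ∈ [γ], and s′ ∈ [v]. Cut a word just before each essential position, and color each two cuts by the set [w] of the factor w between them. If there are enough cuts, Ramsey's theorem gives four with a single color M. They bound three consecutive factors, MM = M, and the middle factor contains an essential position. This contradicts (4). So every word has at most N essential positions, for a constant N.

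*Step 3: There is only one path to follow at a time.*

A *task* (S, β) consists of a set S = [u] and a block β. Its *answer* on an input with value y ∈ β is the list of all s(y) for s ∈ S. The task is *trivial* if every s ∈ S is constant on β.

For each two blocks with β_1 · β_2 ⊆ β, draw edges from (S, β) to

(S[(A, β_2)], β_1) and (S[(D, β_1)], β_2).

Call the strongly connected components of this finite graph *regions*. We claim that in a region containing a nontrivial task (S, β), two such companion edges never both stay in the region.

Suppose they do. Follow a path from (S, β) to the fork, and from each branch back to (S, β). Filling in the sides gives an expression t with two holes and words p, q with these properties:

- S[p] = S[q] = S;
- every map in [p] or [q] sends β into β;
- t(□, y) ∈ [p] and t(x, □) ∈ [q] for all x, y ∈ β.

Choose n so that M = [p]^n is idempotent, and take s ∈ M, g ∈ [p]^{n−1}, and c ∈ β. For y ∈ β we have t(□, y)g ∈ M. By (4), the map y ↦ s(t(gs(c), y)) is constant on β.

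This map belongs to M[q]. So an idempotent power U of M[q] contains a map constant on β. By (4), every member of U = UUU is constant on β. Since S = SU, the task is trivial, a contradiction.

*Step 4: Evaluation.*

Let λ(Y) give the blocks of Y and of its two halves. It has level ℓ and cost O(h^r). We show that the answer to each task, with a default outside its block, has level ℓ + 2 and cost O(h^{r+1}). Trivial tasks are immediate. Proceed by induction on the regions, assuming the claim for all other regions reachable from the present one.

Trace a *spine* from the root, updating the task along the edges. At a pair take the CDR edge if it stays in the region, and otherwise the CAR edge. Stop on reaching an atom or leaving the region. By Step 3, every side of the spine carries a task in a later region. So does the end of the spine, unless it is an atom.

The sides at inessential positions can be replaced by fixed representatives of their blocks without changing the answer. The value of an essential side, or of the end, can be replaced by any value in its block that gives the same answer to its own task. This is because each s ∈ S, composed with the surrounding context, belongs to the set of maps of that task.

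So the answer is determined by the word of the spine and at most N + 1 later answers. The word requires O(h) evaluations of λ, and the cost is O(h^{r+1}).

For the level, note that only bounded information about the word is needed: the letters and tasks at its essential positions, the final task, and the maps induced by the intervening factors with representative sides. Whether a position in uγv is essential depends only on [u], γ, and [v]. A finite automaton can guess and verify the sets [v], so this information is a finite-state function of the word. One walk over λ therefore delivers it.

It remains to reach the essential sides. At any node of the spine, the set [v] for the rest of the spine is computed by a walk over λ that starts with the current task. These finitely many walks, together with λ, form a test λ′ of level ℓ + 1. A walk over λ′ can go to the ith essential side or to the end. There it can continue as any of the walks that determine the later answer. All these walks are over tests of level ℓ + 1, so the answer has level ℓ + 2.

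The tasks ({identity}, β) give the value in Q′. ∎

**Theorem 2:** A finite-state test of finite rank k has cost Θ(h^k). It has level 2k and no level below k. A finite-state test of infinite rank has cost 2^{Θ(h)} and no finite level. The rank is computable in polynomial time from the table of an automaton for the test.

*Proof:* Use the minimal automaton. If the rank is k, then θ_{k+1} is equality, and Lemmas 3 and 4 give the upper bounds. In any case 2^{h+1} visits suffice. Any two values are separated by the test in a fixed context, so Lemma 2 gives the lower bounds on cost. Lemma 1 turns them into lower bounds on level.

Minimization takes polynomial time, and persistent couples are found by a graph search in Q². An expression with two holes has the form g((g_1(x) · g_2(y))), up to the order of the halves. To check (1), find by graph search in Q³ all images of (a, b, a) and of (c, c, d) under contexts. Form their coordinatewise products in both orders, and search from these for (a, b, b). The sets R_j are then computed in order until they stabilize. ∎

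**Theorem 3:** A predicate is decided by a cascade if and only if it is finite-state and has finite rank. If the rank is k, the least number of stages lies between k and 2k + 2.

*Proof:* Combine Lemma 1 with Theorems 1 and 2. ∎

## VI. THE FUNCTIONS COMPUTED BY CASCADES

Let f be computed by a program over an automaton val. A snag in val does not by itself exclude a cascade, since the program may be consulting information it does not need. The criterion must concern f itself.

As in [1], give the input distinct non-NIL atoms. Behavior on other inputs follows by substitution. For a context C and an address w, the *probe* τ_{C,w}(X) reports what stands at w in f(C[X]). The possible reports are nothing, a pair, NIL, a particular atom of C, or an unspecified atom of X.

Let K_a(C) be the output on C[X], for X of value a, with the calls that arrive at X left unevaluated. It depends on X only through a. An output node is *produced inside X* if it lies at or below one of these calls, and *outside X* otherwise.

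A probe either reads its report from K_a(C) or follows one call along the rest of w. So it is a walk over val, and an automaton for it can be constructed.

**Theorem 4:** A function is computed by a cascade if and only if it is finite-state and all its probes have finite rank. Given a program for a finite-state function, one can decide whether this holds and, if so, construct a cascade.

*Proof:* By Theorem 1 and Lemma 1, a cascade is a program over an automaton of finite level. Its probes then have finite level, and hence finite rank.

Conversely, suppose that all probes have finite rank. By Theorem 2 they have finite level and polynomial cost. Lemma 2 gives the following.

(5) If {a, b} is a snag of val, no finite set of probes distinguishes all inputs of value a from all inputs of value b.

*Step 1: A snag changes the timing of the output only boundedly.*

Write a ≈ b if there is an N such that, for every C, each address of either K_a(C) or K_b(C) becomes an address of the other on deleting at most N final letters. This is an equivalence. It is a congruence, because K_a(C[E]) arises from K_{E(a)}(C) by replacing calls with expressions whose height is bounded in terms of the context E. We show that a ≈ b for every snag {a, b}.

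Take t as in (2) and fix Y of value a. Both contexts t(□, Y) and t(Y, □) fix a and b. For an expression K containing calls, let K⟨X⟩ be the result of applying those calls to X. Let n(K) be the height of K⟨t(Y, Y)⟩.

(6) If an address v is longer than n(K), then for one of these two contexts E, the address v is absent from K⟨E[X]⟩ for every X of value a.

Indeed, a proper prefix of v is a leaf of K⟨t(Y, Y)⟩. The computation producing that leaf enters at most one copy of Y. It is unaffected when the other copy is replaced by anything of value a.

Now let w be a leaf of one of K_a(C), K_b(C) and an inner node of the other. The leaf must be a call, since otherwise τ_{C,w} contradicts (5). We bound the height of the subexpression K at w in the other expression.

Suppose the call F is in K_a(C). If K has an address v longer than n(F), choose E by (6). Then τ_{C[E],wv} reports nothing on value a and something on value b, contradicting (5).

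Suppose the call F is in K_b(C). For each component F that occurs in this way, fix one occurrence (C_0, w_0), and let K_0 be the subexpression of K_a(C_0) at w_0. If K has an address v longer than n(K_0), choose E by applying (6) to K_0. Compare the address w_0v in f(C_0[E[X]]) with the address wv in f(C[E[X]]).

- On value a, the first is absent and the second is present.
- On value b, both are present or both are absent, since each refers to the address v of (F E[X]).

Two probes thus contradict (5). There are finitely many components, so a ≈ b.

*Step 2: A look-ahead of finite level.*

Let θ be the congruence generated by the snags. By Section IV it equals θ_j for large j, so val modulo θ has finite level by Lemmas 3 and 4. By Step 1, one bound N serves for all θ-equivalent values.

Fix a, and consider all probes τ_{C,w} for which w is an address of K_a(C). Restrict them to inputs X whose value is θ-equivalent to a. Each is then determined by val(X) together with the template and NIL positions, down to depth N, of the outputs (F X) of the components. So these probes induce only finitely many partitions of those inputs.

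For each a, choose one probe for each partition. By Lemma 1, some automaton μ of finite level determines the chosen probes and val modulo θ. It has the following property.

(7) If μ(X) = μ(X′) and the node w of f(C[X]) is produced outside X, then τ_{C,w}(X′) = τ_{C,w}(X).

*Step 3: A program using that look-ahead.*

Fix a value m of μ. Suppose that for every X with μ(X) = m, the node w of f(C[X]) exists and is produced inside X. The subexpression at w, as a function of such X, will be called a *residual on m*. Taking C = □ and w empty shows that the restriction of f is a residual.

There are finitely many residuals. For a fixed value of val(X), a residual is the subexpression at a fixed address v of a fixed component (F X). The length of v is bounded, since v must exist in (F X) for one chosen X with the given values of val and μ.

On atoms, a residual is a fixed expression in the argument and NIL. Now consider a residual g on inputs (X_1 · X_2) with μ(X_1) and μ(X_2) fixed. The addresses at which the output is always a pair form a finite top portion. Let v be a minimal address outside it. We claim that the node v is always produced inside X_1, or always produced inside X_2, or always NIL.

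Form a matrix with rows X_1 and columns X_2. Each entry says whether the node is a pair, NIL, an atom of X_1, or an atom of X_2. By (7), an entry produced outside X_2 lies in a constant row, and one produced outside X_1 lies in a constant column. Every entry is of at least one of these kinds.

If the first two alternatives of the claim fail, both kinds occur. Every constant row meets every constant column, so the whole matrix is constant. Its entry is not "pair," by the choice of v. It is not an atom of X_i, since such an atom is produced inside X_i. So it is NIL, and the claim holds.

If v is always produced inside X_2, all nodes at or below it are produced outside X_1. By (7), the subexpression there does not depend on X_1. It is therefore a residual applied to X_2. The case of X_1 is symmetric.

Thus g((X_1 · X_2)) is a fixed CONS expression in NIL and residuals of X_1 and X_2. Take the residuals as components, returning NIL outside their domains, and add components for the subexpressions. Let the initial component act as the appropriate restriction of f. The result is a program for f over the test (μ(X), μ(CAR X), μ(CDR X)), which has finite level. Theorem 1 supplies a cascade.

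*Step 4: The decision procedure.*

Run two searches in parallel. The first enumerates the probes of f and looks for one of infinite rank. The second enumerates programs over tests given explicitly as nested walks, and looks for one equivalent to f.

Equivalence of deterministic top-down tree transducers with regular look-ahead is decidable over finite alphabets [12, Theorem 2]. Two non-NIL atoms suffice here, since unequal outputs remain unequal under some substitution of these two for the input atoms. By the characterization just proved, exactly one search succeeds. ∎

## VII. SOME EXAMPLES

*Example 1:* Decide whether the number of atoms is even. The minimal automaton is addition modulo 2, and t(x, y) = (x · y) satisfies (2) with a = 0 and b = 1. No cascade decides this predicate.

*Example 2:* Reverse the input if it has an even number of atoms, and otherwise copy it. For C = (z · □), the probe τ_{C,A} reports z exactly when X has an even number of atoms. No cascade computes this function, although reversal and copying are both regular.

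*Example 3:* Regard any S-expression as a list, whose elements are the CARs along its CDR path. Let ALL p say that every element satisfies p. Put p_0 = ATOM and p_{k+1} = ALL p_k.

The argument for (3) shows that ALL raises a cost of Θ(h^k) to Θ(h^{k+1}) when p is not constant. Hence p_k has rank k. For k ≥ 1, it is decided in k stages by applying the program G of Section II to the sublists at nesting depths k − 1, k − 2, …, 0 in turn. So p_k needs exactly k stages.

*Example 4:* Put q_1 = p_1. To evaluate q_{k+1}, find the last element of the form (U · V) for which q_k(U) is false, and return (ALL q_k)(V). Return true if there is no such element.

This takes O(h) evaluations of q_k, and one-element lists contain ALL q_k as a special case. Hence q_k has rank k. The Appendix shows that it needs at least 2k − 1 stages.

## VIII. DISCUSSION

Within the finite-state functions, the only obstacle to computing in stages is having to read exponentially many nodes to settle one output position. The restrictions that distinguish regular programs from other top-down transducers, namely directness and chains of predicates, cost only a constant number of extra stages.

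The classification of costs extends to regular tree languages over any ranked alphabet. Encode a node as a list consisting of a code for its label followed by its children, and decode any malformed node as a fixed leaf. Heights and numbers of visits change by bounded factors, so the cost is again Θ(h^k) or 2^{Θ(h)}.

Three matters are not settled here. The least number of stages for a predicate is located only within a factor of about two, and Examples 3 and 4 show that rank alone cannot do essentially better. No time bound is given for the procedure of Theorem 4. Finally, cascades whose overall result is partial can reject inputs by failing, and they require a separate analysis.

## APPENDIX
### A PREDICATE OF RANK k THAT NEEDS 2k − 1 STAGES

The predicate q_1 does not have level 0. We show that if q_k does not have level j, then q_{k+1} does not have level j + 2. It follows that q_k does not have level 2k − 2, and Theorem 1 gives the bound.

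Suppose q_{k+1} is determined by m walks over an automaton μ of level j + 1. As in Lemma 1, let μ record an automaton λ of level j and the answers of certain *inner walks* over λ from all their states.

There are U_0 and U_1 with equal λ-values such that q_k(U_0) is true and q_k(U_1) is false. A walk enters at most one element of a list. So a long list V_0 of copies of U_0 has an element entered by no inner walk from any starting state. Replacing that element by U_1 gives a list V_1 with μ(V_1) = μ(V_0). The predicate ALL q_k is true on V_0 and false on V_1. Put

Z = (U_0 · V_0),  Z_0 = (U_1 · V_0),  Z_1 = (U_1 · V_1).

All three have the same λ-value, and the last two have the same μ-value.

Let e be the context that prefixes n copies of Z to a list. Choose n so that e is idempotent on μ-values and n exceeds the number of combinations of an inner state with a λ-value. Let g_i be eee with its (n + 1)st element replaced by Z_i. We claim that g_i and e act alike on μ-values.

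For any tail, the λ-values at the first 2n + 1 positions of eee lie in the image of e. Prefixing Z permutes that image, so each of these values determines the next. An inner walk that passes the first n elements has therefore entered a cycle, and it also passes the next element. So no inner walk enters the replaced element. The replacement changes no λ-value along the list, and the claim follows.

For 1 ≤ i ≤ m + 1, let L_i = g_0^i e^{m+1−i}[NIL]. Then q_{k+1}(L_i) is true, and it becomes false when the ith copy of Z_0 is replaced by Z_1. Since μ(Z_0) = μ(Z_1), one of the m walks must enter that copy.

Down to that position, the μ-values along L_i and L_{m+1} agree by the claim. So the same walk enters the ith copy of Z_0 in L_{m+1}. Thus m walks enter m + 1 different elements of one list, which is impossible. ∎
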